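# The Exact Price of Bitrate in Robustness to Unknown Group Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitrate-Constrained DRO (BR-DRO) protects unannotated groups by limiting the adversary to reweightings describable in $\gamma$ nats. Its guarantees require many more than $\gamma$ labels and leave open what the bitrate must cost. We determine this cost when $\gamma$ is proportional to the number $\alpha n$ of training examples in a rare group. For groups defined by covariates, we give a single-letter formula for the minimax target risk, valid for every finite loss and with noisy or missing labels. In binary classification, let $v$ be the best worst-group error and let $\tau>v$ solve $\mathrm{kl}(\tau\|v)=\gamma/(\alpha n)$. Up to the trivial cap of $1/2$, the minimax risk is $(v+\tau)/2$ with clean labels, and it tends to $v+\tau$ as the labels become nearly useless. If groups may also depend on the label, it is $\tau$. BR-DRO is exactly optimal in the last case and has twice the optimal excess risk in the first. Finally, given unlabeled data, twice the optimal worst-case risk is attainable against any covariate adversary with a number of labels independent of its complexity. No smaller factor is possible.

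## 1 Introduction

A model with small average error can fail on a rare subpopulation. When subpopulations are not annotated, distributionally robust optimization (DRO) lets an adversary propose them. An expressive adversary, however, can assemble a "group" out of accidental errors. Setlur et al. (2023) prevent this by limiting its description length to $\gamma$ nats. For groups of mass $\alpha$ and a model with $d$ parameters, they bound the excess worst-case risk by roughly $\alpha^{-1}\sqrt{(\gamma+d\log n)/n}$. Their experiments also show resistance to label noise.

Such a bound shows that a small bitrate suffices. It does not show whether the bitrate must be small, whether DRO makes the best use of the constraint, or how label noise interacts with it. We ask: *what is the smallest risk that any learner can guarantee on an unknown group of bitrate $\gamma$?*

The answer depends on two numbers. One is the best worst-group risk $v$ in the model class. The other is the bitrate per minority example, $\rho=\gamma/(\alpha n)$. Our main result, Theorem 5.1, expresses the minimax risk as the value $\Phi(v,\rho)$ of an optimization over pairs of finite distributions. For binary classification, put

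$$\tau=\tau(v,\rho)=\max\{p\le 1:\ \mathrm{kl}(p\|v)\le\rho\},$$

where $\mathrm{kl}$ is the binary relative entropy. We obtain the following values, each capped at $1/2$.

| Groups depend on | Training labels | Minimax target risk |
|---|---|---|
| covariates | clean | $(v+\tau)/2$ |
| covariates | nearly all missing, or nearly pure noise | $v+\tau$ in the limit |
| covariates and label | clean | $\tau$ |

The third row is attained by BR-DRO. The first needs a new, improper learner. The first two rows show that at a fixed rate $\rho$, random label noise of any level below $1/2$ at most doubles the risk.

This suggests that most of the cost of the bitrate can be paid with unlabeled data, and Theorem 5.4 confirms it. For example, take $v=0.05$, covariate groups, and one nat per labeled minority example. BR-DRO can have target error about $0.56$. The best supervised learner guarantees about $0.30$. With enough unlabeled data, the same labels guarantee about $0.10$.

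## 2 Related Work

**Robustness without group annotations.** Group DRO (Sagawa et al., 2020) uses known groups. DRO over divergence balls does not, but it can reduce to ERM in classification (Hu et al., 2018). Duchi et al. (2023) study subpopulations defined by covariates and obtain dimension-dependent rates under smoothness assumptions. We use the uncertainty set of Setlur et al. (2023), which is the closest earlier work.

**Learning with many groups.** Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022) and minimax regret optimization (Agarwal and Zhang, 2022) compare with a separate best model for each group or shift. Okoroafor (2026) shows that about $(d_G+d_H)/\varepsilon^2$ labels are necessary and sufficient for multi-group learning, where $d_G$ and $d_H$ are the VC dimensions of the groups and the models. Bounds that hold up to constants cannot separate the rows of our table, and these bounds charge the complexity of the groups to the labels. Bergam et al. (2026) distinguish guarantees for one unknown group from simultaneous guarantees, a distinction that also arises here.

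**Unlabeled data in DRO.** Blanchet and Kang (2017) and Frogner et al. (2019) use unlabeled data to shrink the uncertainty set. We keep the set fixed.

**Improper learning and factors of two.** The upper bound in Theorem 5.4 follows a plan of Bousquet et al. (2019) for density estimation: get as close to each candidate as the truth is, then apply the triangle inequality. Kale et al. (2026) and Aamand et al. (2026) make this plan sample-optimal using multiplicative weights, and Kale et al. note that it extends to convex Lipschitz distances. In our problem the distance is itself unknown and is learned from unlabeled data. Randomized improper predictors also save factors of two with expert advice (Cesa-Bianchi et al., 1997) and under adversarial corruption (Blanc, 2026).

**Tools.** We use PAC-Bayes arguments (Catoni, 2007), information projections (Csiszár, 1975), approachability (Blackwell, 1956), the Prod update (Cesa-Bianchi et al., 2007) and soft covering (Wyner, 1975).

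## 3 Preliminaries

**Notation.** The label set $\mathcal Y$ and prediction set $\mathcal A$ are finite. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ has minimum $0$ and is extended linearly to randomized predictions. The source $P$ is a distribution on $\mathcal X\times\mathcal Y$. The class $\mathcal H$ contains at most $k$ maps $\mathcal X\to\mathcal A$. A *reweighting* is a function $w:\mathcal X\times\mathcal Y\to[0,1/\alpha]$ with $\mathbb E_Pw=1$, such as $\mathbf 1_G/P(G)$ for a group of mass at least $\alpha$. Write

$$R(f,w)=\mathbb E_P[w(x,y)\,\ell(f(x),y)].$$

For a measure $T$, we write $T\phi$ for the integral of $\phi$ and $|T|$ for its mass. Logarithms are natural.

**Definition 3.1 (bitrate-constrained class; Setlur et al., 2023).** For a prior $\pi$ on reweightings and $\gamma>0$, let

$$\mathcal W(\gamma)=\{\mathbb E_{w\sim\delta}\,w:\ \mathrm{KL}(\delta\|\pi)\le\gamma\},\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\sup_{w\in\mathcal W(\gamma)}R(h,w).$$

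We speak of *covariate groups* if the reweightings depend only on $x$, and of *label-dependent groups* in general.

**Noisy or missing labels.** The learner sees $n$ i.i.d. pairs $(x,\bar y)$, where $\bar y$ is the output of a known finite channel $C(\bar y\mid y)$. Risk is always measured on the clean label. We assume that the rows of $C$ are linearly independent. This covers clean labels, erasures with probability below $1$, and binary flips with probability below $1/2$. Write $C\psi(u,y)=\sum_{\bar y}C(\bar y\mid y)\psi(u,\bar y)$, and fix $\tilde\ell$ with $C\tilde\ell=\ell$. For a measure $T$ with a label coordinate, $\tilde T$ is its image under the channel.

**Definition 3.2 (minimax risk).** Fix $v\in(0,1)$ and $\rho>0$, and set $\gamma=\rho\alpha n$. Let

$$\mathfrak M(n,k,\alpha)=\sup_{\mathcal X,\mathcal H,\pi}\ \inf_{\hat f}\ \sup_{P:\ \mathrm{OPT}\le v}\ \sup_{w_0\in\mathcal W(\gamma)}\mathbb E\,R(\hat f,w_0).$$

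The learner knows everything except $P$ and the target $w_0$, and may output any randomized predictor. We say that *the minimax risk equals $V$* if, for every $\varepsilon>0$:

1. $\mathfrak M(n,k,\alpha)\le V+\varepsilon+c\log(2k)/(\alpha n)$ for all $n,k,\alpha$, with $c$ independent of $n,k,\alpha$;
2. for some $k$ and every sufficiently small $\alpha$, $\mathfrak M(n,k,\alpha)\ge V-\varepsilon$ for all large $n$.

## 4 Learning Against Hidden Groups

**Which groups can stay hidden?** Consider $e^\gamma$ candidate groups of mass $\alpha$. All but one are decoys whose examples follow a law $S$. The target follows a law $T$. A decoy imitates $T$ on the sample with probability about $e^{-\alpha n\,\mathrm{KL}(\tilde T\|\tilde S)}$, so the target stays hidden if $\mathrm{KL}(\tilde T\|\tilde S)<\rho$.

Let $u$ be the prediction of the best hypothesis, and let $z$ be what the learner knows about an input. The best hypothesis must perform well on both $S$ and $T$. Moreover, $u$ should carry no further information about $y$ under $S$, since the learner could discover such information from the decoys. This motivates the following definition.

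**Definition 4.1 (hidden-group value).** For a measure $T$ on $\mathcal Z\times\mathcal A\times\mathcal Y$ with $\mathcal Z$ finite, let

$$B(T)=\sum_z\min_{u'\in\mathcal A}\sum_{u,y}T(z,u,y)\,\ell(u',y)$$

be the Bayes risk of predicting $y$ from $z$. Let $\Phi(v,\rho)$ be the supremum of $B(T)$ over all finite $\mathcal Z$ and all probability laws $S,T$ such that

$$u\perp y\mid z\ \text{ under }S,\qquad S\ell\le v,\qquad T\ell\le v,\qquad \mathrm{KL}(\tilde T\|\tilde S)\le\rho.$$

Here $S\ell$ and $T\ell$ are expectations of $\ell(u,y)$.

**One adversary per hypothesis.** Both of our learners give each $h\in\mathcal H$ its own copy of the following online adversary. We denote its plays by $w_{h,t}$.

**Lemma 4.2 (online adversary).** There is a rule that in round $t$ announces $w_t\in\mathcal W(\gamma)$ and then receives a point $\xi_t$ and a reward $\psi_t\in\mathbb R$. On every finite sequence it satisfies

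$$\sum_t w(\xi_t)\psi_t\le\frac\gamma\alpha+\sum_t w_t(\xi_t)(e^{\psi_t}-1)\qquad\text{for all }w\in\mathcal W(\gamma).$$

**Choosing the rewards.** DRO rewards the adversary with the loss. Our first learner designs the rewards together with its predictions. A *move* consists of a randomized prediction $q$ and a reward table $\psi(u,\bar y)$. Suitable moves come from the dual of Definition 4.1.

**Lemma 4.3 (moves).** For every $\varepsilon>0$ there are $a,b\ge0$, $\lambda>0$ and $c_1,c_2\in\mathbb R$ with

$$c_1+c_2+(a+b)v+\lambda\rho=\Phi(v,\rho)+2\varepsilon,\tag{1}$$

and a finite list of moves with two properties. First, every move satisfies

$$\ell(q,y)\le c_1+a\,\ell(u,y)+\lambda\,C\psi(u,y)\qquad\text{for all }u,y.\tag{2}$$

Second, define the *charge* of a move as $g=\lambda(e^\psi-1)-b\tilde\ell-c_2$. For every $\sigma\in[0,\infty)^{\mathcal A}$, some move satisfies

$$\sum_u\sigma(u)\,Cg(u,y)\le0\qquad\text{for all }y.\tag{3}$$

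**Algorithm 1 (covariate groups, any channel).** Fix a step size $\kappa$ and set $\mu_1(h)=1$. For $t=1,\dots,n$:

1. For each $x$, take the first move satisfying (3) for $\sigma(u)=\sum_{h:\,h(x)=u}\mu_t(h)w_{h,t}(x)$. Let $f_t(x)$ be its prediction.
2. Observe $(x_t,\bar y_t)$. Let $\psi_{h,t}$ and $g_{h,t}$ be the reward and charge of the move at $x_t$, evaluated at $(h(x_t),\bar y_t)$.
3. Give $(x_t,\psi_{h,t})$ to the adversary of $h$. Set $\mu_{t+1}(h)=\mu_t(h)\big(1+\kappa\alpha\,w_{h,t}(x_t)\,g_{h,t}\big)$.

Output the uniform mixture of $f_1,\dots,f_n$.

**Keeping labels away from the adversaries.** Our second learner is for the 0–1 loss with $\mathcal A=\mathcal Y$. It has $n$ clean labeled examples $(x_i',y_i')$ and $m=sn$ unlabeled examples $x_t$, split into $n$ blocks of length $s$. Its adversaries are rewarded only for finding disagreement with pseudo-labels.

**Algorithm 2 (unlabeled data).** Fix $\kappa$ and set $\mu_1(h)=1$. For each block $i$:

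1. For each round $t$ of the block, let
$$f_t(x)\in\arg\min_y\sum_h\mu_i(h)\,w_{h,t}(x,y)\,\ell(h(x),y).$$
Give the adversary of $h$ the point $(x_t,f_t(x_t))$ and the reward $\kappa\,\ell(h(x_t),f_t(x_t))$.
2. With sums over the block, compute
$$d_i(h)=\frac\alpha s\sum_t w_{h,t}(x_i',f_t(x_i'))\,\ell(h(x_i'),f_t(x_i')),\qquad l_i(h)=\frac\alpha s\sum_t w_{h,t}(x_i',y_i')\,\ell(h(x_i'),y_i').$$
Set $\mu_{i+1}(h)=\mu_i(h)\big(1+\kappa(d_i(h)-l_i(h))\big)$.

Output the uniform mixture of $f_1,\dots,f_m$.

## 5 Theoretical Analysis

We first identify the minimax risk and evaluate it for binary classification. We then compare it with BR-DRO and determine what unlabeled data can save. All proofs are in the appendix.

**The price of bitrate.** The obstruction described in Section 4 is the only one.

**Theorem 5.1 (exact minimax risk).** For covariate groups, every loss and channel as in Section 3, and all $v\in(0,1)$ and $\rho>0$, the minimax risk equals $\Phi(v,\rho)$. Algorithm 1 attains it.

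**Theorem 5.2 (binary classification).** Consider the binary 0–1 loss and $v<1/2$.

(a) With clean labels, $\Phi(v,\rho)=\min\{\tfrac12,\tfrac{v+\tau}2\}$.

(b) For every channel, $\min\{\tfrac12,\tfrac{v+\tau}2\}\le\Phi(v,\rho)\le\min\{\tfrac12,v+\tau\}$. The upper bound is the limit of $\Phi$ as the erasure probability tends to $1$, and also as the flip probability tends to $1/2$.

Part (a) gives a sharp threshold. Better-than-chance prediction on every rare covariate group of bitrate $\gamma$ can be guaranteed exactly when

$$\frac{\gamma}{\alpha n}<(1-2v)\log\frac{1-v}{v}.$$

In part (b), a poor channel can enlarge the constant multiplying $\log(2k)/(\alpha n)$. Its effect on the leading term is at most a factor of two.

**Where BR-DRO stands.** In our normalization, the bitrate-constrained CVaR estimator of Setlur et al. is

$$\hat h\in\arg\min_{h\in\mathcal H}\ \min_{\eta\in[0,1]}\Big\{\eta+\sup_{w\in\mathcal W(\gamma)}\frac1n\sum_t w(x_t,y_t)\big(\ell(h(x_t),y_t)-\eta\big)\Big\}.\tag{4}$$

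**Theorem 5.3 (optimality and suboptimality of BR-DRO).** Let labels be clean. In (b) and (c), take the binary 0–1 loss and $v<1/2$.

(a) If $\mathrm{OPT}\le v$, then $\mathbb E\sup_{w\in\mathcal W(\gamma)}R(\hat h,w)\le\tau+O\big(\sqrt{\log(2k)/(\alpha n)}\big)$.

(b) For label-dependent groups, the minimax risk equals $\min\{\frac12,\tau\}$.

(c) Let $p<\tau<1$ and let $\alpha$ be sufficiently small. There are instances with covariate groups, $k=2$ and $\mathrm{OPT}\le v$ on which $R(\hat h,w_0)\ge p$ with probability tending to one as $n\to\infty$.

On covariate groups, the worst-case excess risk of BR-DRO is therefore $\tau-v$, while Algorithm 1 achieves $(\tau-v)/2$.

**Paying for the bitrate with unlabeled data.** Say that the reweightings have *label dependence $\Lambda\ge1$* if $w(x,y)\le\Lambda w(x,y')$ for all $x,y,y'$. Covariate groups have $\Lambda=1$.

**Theorem 5.4 (label complexity independent of the adversary).** Consider the 0–1 loss and label dependence $\Lambda$.

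(a) Let $\varepsilon,\beta\in(0,1)$ and run Algorithm 2 with $\kappa=\varepsilon/10$. With probability at least $1-\beta$,

$$\sup_{w\in\mathcal W(\gamma)}R(\hat f,w)\le(1+\Lambda+\varepsilon\Lambda)\,\mathrm{OPT}+\frac{30\Lambda}{\varepsilon\alpha}\left(\frac{\log(3k/\beta)}{n}+\frac{\gamma+\log(3/\beta)}{m}\right).$$

If the marginal $P_X$ is known, a variant achieves this bound without the term in $m$, with an *arbitrary* set of reweightings in place of $\mathcal W(\gamma)$.

(b) The factor $1+\Lambda$ is optimal, already for binary labels. For all $0<v\le(1+\Lambda)^{-2}$ and $\varepsilon>0$, there are finite $k$ and $\rho$ with the following property. For all small $\alpha$, large $n$ and $\gamma=\rho\alpha n$, there are $\mathcal H,\pi,P_X$ such that every learner that knows them and sees $n$ labeled examples has expected target risk at least $(1+\Lambda)v-\varepsilon$ on some instance with $\mathrm{OPT}\le v$.

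For covariate groups, then, keeping the bitrate small relative to the number of labels is worth exactly a factor of two. Any larger factor is available for every uncertainty set, including all subpopulations defined by chosen covariates, with no smoothness assumption. As groups become strongly tied to the label, the factor diverges and the constraint becomes indispensable. This is the situation in spurious-correlation benchmarks.

## 6 Conclusion

We determined the minimax cost of not knowing a group of given bitrate. BR-DRO pays exactly this cost for label-dependent groups. For covariate groups its excess risk can be halved, and unlabeled data can absorb the bitrate at an optimal factor of two.

**Limitations.** Theorem 5.1 concerns an unknown target fixed before sampling, and its learner needs the bound $v$. We do not know whether the same formula holds when the target is chosen after training. The upper bounds in Theorems 5.3 and 5.4 hold for all targets at once and do not need $v$. The exact values are worst cases over priors, for rare groups and $\log k\ll\alpha n$. Both algorithms enumerate $\mathcal H$, and we make no claim of computational efficiency.

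## Appendix Outline

Appendix A proves the two lemmas of Section 4 and a lemma used for the minimax lower bounds. Appendix B proves the theorems in order.

## A Technical Lemmas

### A.1 Proof of Lemma 4.2

Start with $\delta_1=\pi$ and play $w_t=\mathbb E_{\delta_t}w$. After round $t$, form $\delta'(dw)\propto e^{\alpha w(\xi_t)\psi_t}\delta_t(dw)$. By induction, $\delta'\propto e^F\pi$ for a bounded function $F$. Set $\delta_{t+1}\propto e^{\theta F}\pi$, where $\theta\in(0,1]$ is the largest value with $\mathrm{KL}(\delta_{t+1}\|\pi)\le\gamma$.

Fix $\delta$ with $\mathrm{KL}(\delta\|\pi)\le\gamma$. We claim that $\mathrm{KL}(\delta\|\delta_{t+1})\le\mathrm{KL}(\delta\|\delta')$. This is trivial if $\theta=1$. Otherwise $\mathrm{KL}(\delta_{t+1}\|\pi)=\gamma$, so

$$0\le\mathrm{KL}(\delta\|\delta_{t+1})=\mathrm{KL}(\delta\|\pi)-\gamma+\theta(\mathbb E_{\delta_{t+1}}F-\mathbb E_\delta F).$$

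Hence $\mathbb E_\delta F\le\mathbb E_{\delta_{t+1}}F$. The function $\log(d\delta_{t+1}/d\delta')$ equals $(\theta-1)F$ plus a constant. Its $\delta$-mean is therefore at least its $\delta_{t+1}$-mean, which is nonnegative. This proves the claim.

Since $\alpha w\in[0,1]$, convexity gives $e^{\alpha w\psi}\le1+\alpha w(e^\psi-1)$. Thus

$$\mathrm{KL}(\delta\|\delta_{t+1})\le\mathrm{KL}(\delta\|\delta')\le\mathrm{KL}(\delta\|\delta_t)-\alpha\,\mathbb E_\delta w(\xi_t)\,\psi_t+\alpha w_t(\xi_t)(e^{\psi_t}-1).$$

Sum over $t$ and divide by $\alpha$. ∎

### A.2 Proof of Lemma 4.3

**Multipliers.** For nonnegative measures put $D(T\|S)=\sum(T\log\frac TS-T+S)\ge0$. Let $\Psi(m_1,m_2,v_1,v_2,\rho')$ be the supremum of $B(T)$ over finite $\mathcal Z$ and nonnegative measures $S,T$ such that each $S(z,\cdot,\cdot)$ is a product measure and

$$|T|=m_1,\quad|S|=m_2,\quad T\ell\le v_1,\quad S\ell\le v_2,\quad D(\tilde T\|\tilde S)\le\rho'.$$

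Scaling shows that $\Psi$ is positively homogeneous. Taking disjoint unions of the sets $\mathcal Z$ shows that it is superadditive. So $\Psi$ is concave, and clearly $\Psi\le m_1$. Point masses at a pair with $\ell(u,y)=0$ are feasible throughout a neighborhood of $(1,1,v,v,\rho)$.

At this point $\Psi$ equals $\Phi(v,\rho)$, is continuous, and has a supergradient $(c_1,c_2,a,b,\lambda)$. In particular, $\Phi$ is continuous. Monotonicity gives $a,b,\lambda\ge0$. Homogeneity makes the supporting hyperplane pass through the origin, so $\Phi(v,\rho)=c_1+c_2+(a+b)v+\lambda\rho$.

Increase $\lambda$ by $\varepsilon/\rho$ and $c_2$ by $\varepsilon$. Then (1) holds. Taking $\mathcal Z$ to be a single point, we get

$$B(T)-c_1|T|-aT\ell-\lambda D(\tilde T\|\tilde S)\le bS\ell+c_2-\varepsilon\tag{5}$$

for every product probability $S=\sigma\otimes r$ on $\mathcal A\times\mathcal Y$ and every measure $T\ge0$.

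**A move for each $(\sigma,r)$.** Minimize $\lambda\tilde S(e^\psi-1)$ over moves satisfying (2). This convex program is bounded below, and a large constant $\psi$ is strictly feasible. Strong duality therefore holds. Give the constraints multipliers $T(u,y)\ge0$, and use

$$\inf_\psi\{\tilde S(e^\psi-1)-\tilde T\psi\}=-D(\tilde T\|\tilde S).$$

The dual objective is exactly the left side of (5). So some move satisfies (2) and $(\sigma\otimes r)(Cg)<0$.

**Removing the dependence on $r$.** The last inequality is an open condition on $(\sigma,r)$. By compactness, finitely many moves suffice for all pairs. Let $\mathcal K$ be their convex hull. Every element of $\mathcal K$ satisfies (2).

For fixed $\sigma$, the quantity $(\sigma\otimes r)(Cg)$ is continuous, convex in the move, and linear in $r$. The minimax theorem gives one move in $\mathcal K$ that makes it negative for every $r$. The same move works for nearby $\sigma$, so compactness again yields a finite list. Scaling extends (3) to all $\sigma\ge0$. ∎

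### A.3 Hiding a group

**Lemma A.1.** Let $T\ll S$ be probability laws on a finite set $\mathcal Z\times\mathcal A\times\mathcal Y$ with $\mathrm{KL}(\tilde T\|\tilde S)<\rho$. Let $\sigma_z$ be laws of full support on $\mathcal A$, and put $S^\circ(z,u,y)=S(z,y)\sigma_z(u)$. Assume that $T\ell,S\ell,S^\circ\ell\le v$, and that either labels are clean or $S=S^\circ$.

Then part 2 of Definition 3.2 holds with $V=B(T)$. If $S=S^\circ$, the hard instances use covariate groups. If also $S$ and $T$ have the same $(z,u)$-marginal, the hard instances share one marginal $P_X$.

**Proof.** *Construction.* Let $\zeta=(z,u_1,\dots,u_k)$. Define laws of $(\zeta,y)$ by

$$P_0=S(z,y)\prod_{j}\sigma_z(u_j),\qquad S_i=S(z,u_i,y)\prod_{j\ne i}\sigma_z(u_j),\qquad T_i=T(z,u_i,y)\prod_{j\ne i}\sigma_z(u_j).$$

Then $T_i\ll S_i\ll P_0$. We read $0/0$ as $1$. The average $\bar T=k^{-1}\sum_iT_i$ has density $k^{-1}\sum_iT(u_i\mid z,y)/\sigma_z(u_i)$ with respect to $T(z,y)\prod_j\sigma_z(u_j)$. By the law of large numbers, this density tends to $1$ in $L^1$. Fix $k$ so large that the Bayes risk of predicting $y$ from $\zeta$ under $\bar T$ is at least $B(T)-\varepsilon$.

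Take $\alpha$ small enough that $\alpha(S_i+T_i)\le P_0/2$, and let $K=\lfloor e^\gamma/k\rfloor$. An input is $x=(\zeta,U)$ with $U\in[0,1]^{k\times K}$. The hypotheses are $h_i(x)=u_i$, and the groups are

$$G_{ij}=\{U_{ij}\le\alpha S_i(\zeta,y)/P_0(\zeta,y)\}.$$

Let $\pi$ be uniform on the functions $\mathbf 1_{G_{ij}}/\alpha$. There are at most $e^\gamma$ of them, so $\mathcal W(\gamma)$ is their convex hull.

Under the *null law*, $(\zeta,y)\sim P_0$ and $U$ is independent and uniform. Define the source $P_{ij}$ by its density with respect to the null law:

$$\frac{T_i}{S_i}\ \text{ on }G_{ij},\qquad\frac{P_0-\alpha T_i}{P_0-\alpha S_i}\ \text{ off }G_{ij}.\tag{6}$$

Its target is $G_{ij}$. Integrating (6) over $U_{ij}$ gives $1$, so the remaining coordinates keep their null law. Every group therefore has mass $\alpha$. The law of $(\zeta,y)$ is $T_i$ on $G_{ij}$, and $S_{i'}$ on any other group $G_{i'j'}$. The risk of $h_i$ on any group is one of $T\ell$, $S\ell$ and $S^\circ\ell$. Hence $\mathrm{OPT}\le v$.

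If $S=S^\circ$, then $S_i=P_0$ and $G_{ij}=\{U_{ij}\le\alpha\}$. If the $(z,u)$-marginals also agree, then (6) has null conditional mean $1$ given $x$. This proves the two additional claims.

*Information in one example.* Under either assumption of the lemma, the likelihood ratio of an observation $(x,\bar y)$ is (6) with tildes on all measures. Its logarithm is bounded $P_{ij}$-almost surely and has mean

$$\alpha\,\mathrm{KL}(\tilde T\|\tilde S)+\sum(\tilde P_0-\alpha\tilde T_i)\log\frac{\tilde P_0-\alpha\tilde T_i}{\tilde P_0-\alpha\tilde S_i}.$$

The two measures in the sum have equal mass, so the sum is at most $\alpha^2\sum(\tilde T_i-\tilde S_i)^2/(\tilde P_0-\alpha\tilde S_i)=O(\alpha^2)$. For every sufficiently small $\alpha$, the mean is thus strictly below $\alpha\rho$. Fix such an $\alpha$ and let $n\to\infty$.

*Soft covering, including the test point.* Let $\mathbb P_{ij}$ be the joint law of the training sample and an independent clean test point from $P_{ij}(\cdot\mid G_{ij})$. Let $\mathbb N_i$ be the law of a null training sample and an independent test point with $(\zeta,y)\sim T_i$ and $U$ independent and uniform.

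The density $L_j=d\mathbb P_{ij}/d\mathbb N_i$ is the product of $n$ one-example ratios and the test factor $\mathbf 1_{G_{ij}}P_0/(\alpha S_i)$. The test factor is bounded independently of $n$. Since $\log K=\rho\alpha n-O(1)$, the law of large numbers gives $\mathbb P_{i1}(L_1>\varepsilon^2K)\to0$.

Under $\mathbb N_i$, conditionally on all coordinates other than the $U$'s, the variables $L_1,\dots,L_K$ are i.i.d. with mean $1$. Truncate them at $\varepsilon^2K$. The truncated variables have second moment at most $\varepsilon^2K$, so

$$\mathbb E_{\mathbb N_i}\Big|\frac1K\sum_jL_j-1\Big|\le\varepsilon+2\,\mathbb P_{i1}(L_1>\varepsilon^2K)=\varepsilon+o(1).$$

The target risk of any learner, averaged over $(i,j)$, is therefore within $\varepsilon+o(1)$ of its test loss under $k^{-1}\sum_i\mathbb N_i$. Under that law, the test pair $(\zeta,y)\sim\bar T$ is independent of the training sample and of the test point's $U$. The loss is thus at least $B(T)-\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

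## B Omitted Proofs

### B.1 Proof of Theorem 5.1

**Upper bound.** Let $\Gamma$ bound the absolute values of all charges in the list. Choose $\kappa>0$ with $\kappa\Gamma\le1/2$ and $\kappa\Gamma^2\le\varepsilon$. Let $h$ attain $\mathrm{OPT}$.

Condition on the past and on $(x_t,y_t)$. The expected increase of $\sum_{h'}\mu_t(h')$ is then $\kappa\alpha\sum_u\sigma(u)\,Cg(u,y_t)$, which is nonpositive by (3). So $\mathbb E\mu_{n+1}(h)\le k$, and Jensen's inequality gives $\mathbb E\log\mu_{n+1}(h)\le\log k$.

Put $X_t=\kappa\alpha w_{h,t}(x_t)g_{h,t}$. Since $|X_t|\le1/2$, we have $\log(1+X_t)\ge X_t-X_t^2$. Since $\alpha w_{h,t}\le1$ and $w_{h,t}$ has mean $1$, we have $\mathbb EX_t^2\le\kappa^2\Gamma^2\alpha$. Hence

$$\frac1n\sum_t\mathbb E[w_{h,t}(x_t)g_{h,t}]\le\varepsilon+\frac{\log k}{\kappa\alpha n}.\tag{7}$$

Fix the target $w_0$. Both $f_t$ and $w_{h,t}$ are determined before round $t$. Apply (2) with $u=h(x_t)$, then Lemma 4.2, then the definition of the charge:

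$$\begin{aligned}
\mathbb E R(\hat f,w_0)&\le c_1+aR(h,w_0)+\frac\lambda n\sum_t\mathbb E[w_0(x_t)\psi_{h,t}]\\
&\le c_1+av+\lambda\rho+\frac1n\sum_t\mathbb E\big[w_{h,t}(x_t)\,\lambda(e^{\psi_{h,t}}-1)\big]\\
&=c_1+av+\lambda\rho+c_2+\frac1n\sum_t\mathbb E\big[b\,R(h,w_{h,t})+w_{h,t}(x_t)g_{h,t}\big].
\end{aligned}$$

Because $w_{h,t}\in\mathcal W(\gamma)$, we have $R(h,w_{h,t})\le v$. By (1) and (7), the target risk is at most $\Phi(v,\rho)+3\varepsilon+\log k/(\kappa\alpha n)$. The step size $\kappa$ does not depend on $n$, $k$ or $\alpha$.

**Lower bound.** Since $\Phi$ is continuous, there is a pair $(S,T)$ in Definition 4.1 with all three inequalities strict and $B(T)\ge\Phi(v,\rho)-\varepsilon$. Mix each of the factors $S(z)$, $S(u\mid z)$ and $S(y\mid z)$ with the uniform law, giving the latter weight $\theta$.

The new $S$ has full support, keeps the conditional independence, and dominates $(1-\theta)^3$ times the old one. So $S\ell$ rises by at most $3\theta$, and the divergence by at most $3\log\frac1{1-\theta}$. For small $\theta$, apply Lemma A.1 with $\sigma_z(u)=S(u\mid z)$, so that $S^\circ=S$. ∎

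### B.2 Proof of Theorem 5.2

When $\tau<1$, define $\theta>0$ by $e^\theta=\frac{\tau(1-v)}{v(1-\tau)}$. Then $\mathrm{kl}(\tau\|v)=\rho$ can be rewritten as

$$\theta\tau=\rho+\log(1-v+ve^\theta).\tag{8}$$

**Part (a), upper bound.** Always $B(T)\le1/2$, so we may assume $\tau<1$. Fix an admissible pair $(S,T)$ and write $E=e^\theta$. For each $z$, let $r=S(y=1\mid z)$. Let $\omega$ be $rE/(1-r)$ clipped to $[1,E^2]$, and define $q_z\in[0,1]$ by $E^{2q_z}=\omega$. Regard $q_z$ as the probability of predicting $1$, and put $\phi=2\ell(q_z,y)-\ell(u,y)$. Conditional independence gives

$$\mathbb E_S[e^{\theta\phi}-e^{\theta\ell(u,y)}\mid z,u]=\begin{cases}(\omega-1)\big((1-r)\omega-rE\big)/\omega,&u=0,\\ (\omega-E^2)\big((1-r)\omega-rE\big)/(E\omega),&u=1.\end{cases}$$

Both expressions are nonpositive by the choice of $\omega$. So $Se^{\theta\phi}\le1-v+ve^\theta$. The Donsker–Varadhan inequality and (8) give $T\phi\le\tau$. Therefore $2B(T)\le T\phi+T\ell\le\tau+v$.

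**Part (a), lower bound.** Let $p=\min\{\tau,1-v\}$, $p_+=p/v$ and $p_-=(1-p)/(1-v)$. Since $p_-\le1\le p_+$, some $s\in[0,v]$ satisfies $sp_-+(v-s)p_+=v$. Define $S$ as follows.

- On $z=1$, each of the four pairs $(u,y)$ has mass $s/2$.
- On $z=2$, we have $u=0$. The label $1$ has mass $v-s$, and the label $0$ has mass $1-v-s$.

The event $\{z=1,u=y\}\cup\{z=2,y=1\}$ has $S$-mass $v$. Let $T=p_+S$ on this event and $T=p_-S$ elsewhere. Then $\mathrm{KL}(T\|S)=\mathrm{kl}(p\|v)\le\rho$ and $S\ell=T\ell=v$.

Under $T$, the label is uniform on $z=1$. On $z=2$, the label $0$ is at least as likely as $1$, because

$$p_-(1-v-s)=1-p-sp_-\ge v-sp_-=p_+(v-s).$$

Thus $B(T)=s(p_++p_-)/2+p_+(v-s)=(p+v)/2$.

**Part (b).** The lower bound follows from (a) and data processing. For the upper bound, let $u_z$ be the most likely value of $u$ given $z$ under $S$. Conditional independence gives $S(u\ne u_z)\le S(u\ne y)\le v$. The channel leaves $(z,u)$ unchanged, so data processing gives $T(u\ne u_z)\le\tau$. Hence $B(T)\le T(y\ne u_z)\le v+\tau$.

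For the limit, fix $v\le p<\min\{\tau,\frac12\}$ and choose $0<v'<v$ with $\mathrm{kl}(p\|v')<\rho$. Take $\mathcal Z$ to be a single point.

- Under $S$, let $u\sim\mathrm{Ber}(v')$ and $y\sim\mathrm{Ber}(v-v')$ be independent.
- Under $T$, let $u\sim\mathrm{Ber}(p)$ and $y\sim\mathrm{Ber}(\min\{\frac12,p+v\})$, coupled so that $y\ge u$.

Both risks are at most $v$, and $B(T)=\min\{\frac12,p+v\}$. In either limit of the channel, $\mathrm{KL}(\tilde T\|\tilde S)\to\mathrm{kl}(p\|v')<\rho$, so the pair is eventually admissible. Let $p$ increase to $\min\{\tau,\frac12\}$. ∎

### B.3 Proof of Theorem 5.3

**Part (a).** We may assume $\tau<1$. Take $\theta$ from (8), and let $\eta=\theta^{-1}\log(1-v+ve^\theta)\in[0,1]$. Let $h$ attain $\mathrm{OPT}$, and put $\psi=\theta(\ell(h(x),y)-\eta)$. For every $w\in\mathcal W(\gamma)$,

$$\mathbb E_P[w(e^\psi-1)]\le e^{-\theta\eta}\big(1+(e^\theta-1)R(h,w)\big)-1\le0.\tag{9}$$

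Run Lemma 4.2 on the sample with these rewards. By (9), $\mathbb E\sup_wn^{-1}\sum_tw(x_t,y_t)\psi_t\le\rho$. So the minimum in (4) has expectation at most $\eta+\rho/\theta=\tau$.

Let $\Delta=\log(2k)/(\alpha n)$, which we may assume is at most $1$. For each $h'\in\mathcal H$, fix in advance a reweighting $w_{h'}$ within $\Delta$ of its worst case. Let $Z$ be the largest absolute deviation between empirical and true means among the $2k$ functions $w_{h'}$ and $w_{h'}\ell(h'(x),y)$.

For every $\eta\in[0,1]$, the objective of $h'$ is at least $\sup_wR(h',w)-\Delta-2Z$. The $2k$ functions have range and variance at most $1/\alpha$, so Bernstein's inequality gives $\mathbb EZ=O(\sqrt\Delta)$. Taking $h'=\hat h$ proves (a).

**Part (b).** Part (a) and coin flipping give the upper bound. For the lower bound, take $p$ and $v'$ as at the end of B.2, with $\mathcal Z$ a single point. Let $u=y\sim\mathrm{Ber}(v')$ under $S$ and $u=y\sim\mathrm{Ber}(p)$ under $T$. Let $\sigma=\mathrm{Ber}(v-v')$. Then $S\ell=T\ell=0$, $S^\circ\ell\le v$ and $B(T)=p$. Apply Lemma A.1 and let $p$ increase to $\min\{\tau,\frac12\}$.

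**Part (c).** Increasing $p$ if necessary, choose $p'$ so that $\max\{v,\tau(v/2,\rho)\}<p<p'<\tau$. Let $y\equiv0$. Take $\lfloor e^\gamma\rfloor$ independent groups $G_0,G_1,\dots$ of mass $\alpha\le v/2$, with the uniform prior and target $G_0$. Let $h_1$ err on an independent event of probability $v$. Let $h_2$ err on the intersection of $G_0$ with another independent event of probability $p$.

On each $G_j$ with $j\ge1$, the risk of $h_2$ is at most $v/2$. Define $\theta,\eta,\psi$ as in (a), using $h_2$ and $v/2$. By (9), $\mathbb E\exp(\sum_t\mathbf 1_{G_j}(x_t)\psi_t)\le1$. Markov's inequality and a union bound show that these groups give $h_2$ an objective of at most $\tau(v/2,\rho)+o_P(1)$. The group $G_0$ gives $p+o_P(1)$. So the objective of $h_2$ is at most $p+o_P(1)$.

Now condition on the positions of the $vn+o_P(n)$ training errors of $h_1$. Each group independently contains exactly $\lfloor p'\alpha n\rfloor$ of these errors and $\lfloor(1-p')\alpha n\rfloor$ other training points with probability

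$$\exp\Big(-n\Big[v\,\mathrm{kl}\big(\tfrac{\alpha p'}v\big\|\alpha\big)+(1-v)\,\mathrm{kl}\big(\tfrac{\alpha(1-p')}{1-v}\big\|\alpha\big)\Big]+o_P(n)\Big).$$

The bracket equals $\alpha\,\mathrm{kl}(p'\|v)+O(\alpha^2)$, which is below $\alpha\rho$ for small $\alpha$. So with probability tending to one, some group has these counts. That group gives $h_1$ the objective $p'+o(1)$ for every $\eta\in[0,1]$. Hence (4) selects $h_2$, whose target risk is $p$. ∎

### B.4 Proof of Theorem 5.4

**Part (a).** Let $h$ attain $\mathrm{OPT}$, and put $L=\log(3/\beta)$. Define

$$r_t(w)=\alpha\,w(x_t,f_t(x_t))\,\ell(h(x_t),f_t(x_t))\in[0,1],$$

and let $\bar r_t(w)$ be its conditional mean given the past. The triangle inequality and the bound on label dependence give

$$w(x,y)\ell(f_t(x),y)\le w(x,y)\ell(h(x),y)+\Lambda\,w(x,f_t(x))\,\ell(h(x),f_t(x)).$$

Therefore

$$R(\hat f,w)\le\mathrm{OPT}+\frac\Lambda{\alpha m}\sum_t\bar r_t(w).\tag{10}$$

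*The labeled examples.* Each $f_t(x_i')$ is a minimizer in step 1, so the total weight never increases. Hence $\mu_{n+1}(h)\le k$. For $d,l\in[0,1]$,

$$\frac1{1+\kappa(d-l)}\le1-\frac{\kappa d}{1+\kappa}+\frac{\kappa l}{1-\kappa},$$

because the left side is convex and the inequality holds at the four corners.

Let $\bar d_i$ and $\bar l_i$ be the conditional means of $d_i(h)$ and $l_i(h)$ just before the $i$th labeled example is drawn. The inequality shows that

$$\mu_{n+1}(h)^{-1}\exp\sum_i\Big(\frac{\kappa\bar d_i}{1+\kappa}-\frac{\kappa\bar l_i}{1-\kappa}\Big)$$

has mean at most $1$. We have $\bar l_i\le\alpha\,\mathrm{OPT}$, and $\bar d_i$ is the block average of $\bar r_t(w_{h,t})$. By Markov's inequality, with probability at least $1-\beta/3$,

$$\frac1{\alpha m}\sum_t\bar r_t(w_{h,t})\le\frac{1+\kappa}{1-\kappa}\,\mathrm{OPT}+\frac{(1+\kappa)(\log k+L)}{\kappa\alpha n}.\tag{11}$$

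*The unlabeled examples.* With probability at least $1-2\beta/3$, the following hold for all $w\in\mathcal W(\gamma)$:

$$\begin{aligned}
(1-e^{-\kappa})\sum_t\bar r_t(w)&\le\kappa\sum_tr_t(w)+\gamma+L,\\
\kappa\sum_tr_t(w)&\le(e^\kappa-1)\sum_tr_t(w_{h,t})+\gamma,\\
\kappa\sum_tr_t(w_{h,t})&\le(e^\kappa-1)\sum_t\bar r_t(w_{h,t})+L.
\end{aligned}$$

For the first line, $\exp\sum_t[(1-e^{-\kappa})\bar r_t(w)-\kappa r_t(w)]$ has mean at most $1$ for each fixed $w$. Integrate over $\pi$, apply the Markov and Donsker–Varadhan inequalities, and use linearity in $w$. The second line is Lemma 4.2. The third is Markov's inequality for $\exp\sum_t[\kappa r_t(w_{h,t})-(e^\kappa-1)\bar r_t(w_{h,t})]$.

Chain the three lines, using $e^\kappa-1\le\kappa e^\kappa$ and $1-e^{-\kappa}=e^{-\kappa}(e^\kappa-1)\ge\kappa e^{-\kappa}$. This gives

$$\sum_t\bar r_t(w)\le e^{2\kappa}\sum_t\bar r_t(w_{h,t})+\frac{2e^{2\kappa}}\kappa(\gamma+L).\tag{12}$$

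For $\kappa=\varepsilon/10$, we have $e^{2\kappa}\frac{1+\kappa}{1-\kappa}\le1+\varepsilon$ and $(1+\kappa)e^{2\kappa}\le2e^{2\kappa}\le3$. Combining (10), (11) and (12) proves the bound.

*Known marginal.* In this case the linear functionals $\bar r_t$ are known exactly. Let each adversary run projected gradient ascent on the closed convex hull of the given reweightings in $L^2(P_X\times\text{counting measure})$. Passing to this hull preserves the pointwise bounds and $\mathrm{OPT}$.

On a closed convex set of diameter $D$, with gradients of norm at most $J$, this rule has regret at most $DJ\sqrt m$ (Zinkevich, 2003). So (12) can be replaced by $\sum_t\bar r_t(w)\le\sum_t\bar r_t(w_{h,t})+O(\sqrt m)$, while (10) and (11) are unchanged. The rounds now consume no unlabeled data. Take $m$ large enough that the regret is absorbed by the slack between $1+\kappa$ and $3$ in the constant.

**Part (b).** Put $c(0)=2/(1+\Lambda)$, $c(1)=2\Lambda/(1+\Lambda)$ and $\ell_c(u,y)=c(y)\mathbf 1\{u\ne y\}$. Take $\theta$ slightly below $(1+\Lambda)v$, so that $\theta\le1/(1+\Lambda)$. Let $z$ be a uniform bit under both $S$ and $T$.

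- On $z=0$, let $u\sim\mathrm{Ber}(\theta)$. Set $y=0$ under $S$, and $y=u$ under $T$.
- On $z=1$, let $u=1$. Set $y=1$ under $S$, and $y\sim\mathrm{Ber}(1-\theta)$ under $T$.

The two laws have the same $(z,u)$-marginal, and $y$ is uniform under both. For the loss $\ell_c$,

$$S\ell_c=T\ell_c=\frac{\theta}{1+\Lambda}<v,\qquad B(T)=\frac\theta2\big(c(1)+c(0)\big)=\theta.$$

Under both laws, flip $u$ and $y$ independently with a tiny probability. This preserves the two marginal properties and the conditional independence under $S$. It changes the displayed values arbitrarily little, and it gives $S$ full support, so that $\mathrm{KL}(T\|S)<\infty$.

Apply Lemma A.1 to the loss $\ell_c/2$ with risk bound $v/2$, groups of mass $2\alpha$, and any rate $\rho/2>\mathrm{KL}(T\|S)$. The hard sources share one marginal $P_X$, and under each of them the label is uniform on every group $G$. Hence

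$$w(x,y)=\frac{c(y)\,\mathbf 1_G(x)}{2\alpha}$$

has mean $1$, is at most $1/\alpha$, and has label dependence $\Lambda$. The 0–1 risk under $w$ equals the $\ell_c$-risk on $G$. With the uniform prior on these reweightings, $\mathrm{OPT}\le v$, and every learner has expected target risk at least $(1+\Lambda)v-\varepsilon$ on one of the sources. ∎
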